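# A Sharp Variance Bound for Normalized Event Triggers under Asymmetric Log-concave Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sensor stays silent, a remote estimator learns that a Gaussian trigger vector lies in a ball. Bian, Chen and Li showed that, in their centered cumulative-innovation scheme, earlier silences cannot raise the total variance of this vector above the value given by the last silence alone. We prove that this bound needs no symmetry. If the trigger vector is standard Gaussian a priori, the ball may have any center, and the estimator may hold any further information with a log-concave likelihood. The bound holds for each realization of that information, it is attained, and it extends to a sharp bound on every sum of leading eigenvalues of the conditional covariance. For a trigger vector with a general covariance Σ and threshold δ, the total variance bound holds up to a factor min{4/3, 1+λ_max(Σ)/δ}. This factor disappears when the ball is centered at a maximizer of an explicit log-concave function. Whether it is needed for other centers remains open.

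## I. Introduction

Event-triggered communication (ETC) saves the energy and bandwidth of a networked system by sending data only when a test vector leaves a prescribed region [2], [3]. Silence is then informative, but the information is hard to quantify. Each silent step truncates the posterior law, and the minimum mean square error (MMSE) estimator involves integrals whose dimension grows with time.

The literature has met this difficulty in several ways. Gaussian and Gaussian-sum approximations are used in [4], [5]. The exact posterior is represented by skew-normal laws in [6], and a randomized trigger that preserves Gaussianity is proposed in [7]. Bian, Chen and Li [1] keep a deterministic trigger and bound the exact error. Their sensor is silent while the vector of normalized innovations accumulated since the last packet stays in a centered ball. If this vector has dimension $d$ and the current threshold is $\delta$, their Theorem 2 bounds its total conditional variance by $d\beta_d(\delta)$, where

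$$\beta_d(\delta)=\frac{\Pr(\chi^2_{d+2}\le\delta)}{\Pr(\chi^2_d\le\delta)}. \tag{1}$$

This is the total variance of a standard Gaussian vector truncated to the last ball alone [8].

The authors read their theorem as saying that additional knowledge lowers uncertainty. In general that principle holds only on average: a particular observation can increase a conditional variance. Their proof compares radial integrals about the origin, where the prior and all their silence regions are centered. It does not cover an off-center trigger, such as send-on-delta. Nor does it cover an estimator that has also received a quantized value, a raw measurement, or data from another sensor.

For such asymmetric information, the Brascamp–Lieb inequality gives the bound $d$, which ignores the ball [9], [10]. The ball alone gives $\delta$, which ignores the prior. Refinements are known in dimension one (see, e.g., [11]), and we claim no novelty in that dimension. Moments of a centered Gaussian vector in a centered ball are studied in [12]. The Gaussian correlation inequality [13], [14], its extensions to sets with centered barycenters [15], [16], and its refinement for slabs [17] compare probabilities of convex sets. To our knowledge, none of these results determines the largest variance that the prior and the ball jointly allow.

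This paper determines it for normalized triggers and bounds it for general ones. The contributions are the following.

1) Condition a standard Gaussian vector in $\mathbb R^d$ on any ball of radius $\sqrt\delta$ and on any information with a log-concave likelihood. Then the $j$ largest eigenvalues of its covariance sum to at most $j\beta_j(\delta)$, and each of these bounds is attained (Theorem 1). The case $j=d$ removes all symmetry from the inequality of [1].

2) Closed-form bounds follow for the MSE matrix of the exact, generally nonlinear, MMSE estimator (Theorem 2). They apply when the estimator's information is log-concave and derives from the sensor's measurements.

3) For a general prior covariance $\Sigma$ and log-concave information, the total variance exceeds that of the centered truncated Gaussian by a factor of at most $\min\{4/3,\,1+\lambda_{\max}(\Sigma)/\delta\}$ (Theorem 3). A suitable placement of the ball removes the factor (Theorem 4).

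The proofs solve a Stein equation [21] for the truncated Gaussian and show that its solution is one minus the Laplace transform of a positive measure. We then multiply the posterior by a weight built from this solution and apply the Brascamp–Lieb inequality. The test function has one free parameter, which absorbs the unknown mean.

Section II gives the system model, and Section III describes the triggers and the admissible information. Section IV proves the sharp bound. Section V treats general covariances and the placement of the trigger. Section VI gives examples.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $M^\top$ is the transpose, and $M^\dagger$ is the Moore–Penrose inverse. Inequalities between symmetric matrices are in the semidefinite order. A prime denotes a derivative. Log-concave functions may take the value zero, so indicators of convex sets are included. For $\Sigma\ge0$ and $\delta>0$,

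$$c_\Sigma(\delta)=\mathbb E\big[\|Y\|^2\,\big|\,\|Y\|^2\le\delta\big],\qquad Y\sim\mathcal N(0,\Sigma).$$

Thus $c_\Sigma(\delta)<\delta$ and $c_{I_d}(\delta)=d\beta_d(\delta)$.

## II. System model

Consider the system

$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$

with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The initial state and the two zero-mean white noise sequences are Gaussian and mutually independent, and the covariance of $v_k$ is positive definite.

The sensor runs a Kalman filter with estimate $\hat x^L_k$ and error covariances $P^L_{k|k-1}$ and $P^L_k$. The increments $\hat x^L_i-A\hat x^L_{i-1}$ are independent, with laws $\mathcal N(0,Z_i)$, where $Z_i=P^L_{i|i-1}-P^L_i$. Factor $Z_i=L_iL_i^\top$ with $L_i$ of full column rank, and write the $i$th increment as $L_i\epsilon_i$ with $\epsilon_i$ standard Gaussian.

Let $\mathcal R_k$ be the *record* of everything the remote center knows at time $k$. Suppose that the sensor is silent at time $k$ and that its last packet, sent at time $t=k-\tau$, contained $\hat x^L_t$. As in [1], stack $\epsilon_{t+1},\dots,\epsilon_k$ into the cumulative innovation $\epsilon\in\mathbb R^N$. Then

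$$\hat x^L_k=A^\tau\hat x^L_t+G\epsilon,\qquad G=[A^{\tau-1}L_{t+1},\dots,L_k]. \tag{2}$$

Put

$$S=GG^\top=\sum_{i=0}^{\tau-1}A^iZ_{k-i}(A^i)^\top,$$

and assume $S\ne0$. The remote MMSE estimate and its MSE matrix are

$$\hat x_k=\mathbb E[x_k\mid\mathcal R_k],\qquad P_k=\operatorname{Cov}(x_k\mid\mathcal R_k).$$

We address three questions.

1) How large can the conditional covariance of the trigger vector be?

2) What does the answer guarantee about $P_k$?

3) Where should the trigger be centered when the predictive law has no symmetry?

## III. The ETC schemes

We consider two types of test at the current time $k$. In both, the threshold $\delta>0$ and the center $z$ may depend on the record. Earlier tests need not be of either type.

A *normalized trigger* is silent only if

$$\|J\epsilon-z\|^2\le\delta,\qquad J\in\mathbb R^{d\times N},\quad JJ^\top=I_d. \tag{3}$$

The scheme of [1] has $J=I_N$ and $z=0$. If instead the rows of $J$ are an orthonormal basis of the row space of $G$, then $\|J\epsilon\|^2=(G\epsilon)^\top S^\dagger(G\epsilon)$, and (3) is a Mahalanobis test on the local estimate.

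An *error trigger* is silent only if

$$\|\hat x^L_k-z\|^2\le\delta. \tag{4}$$

The choice $z=A^\tau\hat x^L_t$ tests the prediction error, and $z=\hat x^L_t$ is send-on-delta.

The following class of strongly log-concave laws describes the admissible information.

**Definition 1.** For $\Sigma>0$, let $\mathcal C(\Sigma)$ be the closure, under weak convergence, of the probability laws with densities proportional to

$$f(x)\exp(-x^\top\Sigma^{-1}x/2),\qquad f\text{ log-concave}. \tag{5}$$

We write $X\in\mathcal C(\Sigma)$ when the law of $X$ belongs to this class.

**Lemma 1.**

1) $\mathcal C(\Sigma)$ is invariant under translations. It contains every law that has a density (5) on an affine subspace. If $\Sigma\le\tilde\Sigma$, then $\mathcal C(\Sigma)\subset\mathcal C(\tilde\Sigma)$.

2) If $X\in\mathcal C(\Sigma)$ and $V$ has full row rank, then $VX\in\mathcal C(V\Sigma V^\top)$.

3) Suppose $\mu\in\mathcal C(\Sigma)$ is not a point mass. Then $\mu$ gives zero mass to every sphere. If $K$ is a ball with $\mu(K)>0$, then $\mu(\cdot\mid K)$ is a weak limit of laws with densities (5) on $K$, where $f$ is smooth, positive and log-concave on the whole space. In particular, $\mu(\cdot\mid K)\in\mathcal C(\Sigma)$.

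**Proof:** 1) A translation shifts $f$ and multiplies it by a log-affine factor. Replacing $\Sigma$ by $\tilde\Sigma$ multiplies $f$ by a log-concave factor. For a density on an affine subspace $E$ with nearest-point projection $\Pi$, use $f(\Pi x)\exp(-j\|x-\Pi x\|^2)$ and let $j\to\infty$.

2) For $Y\sim\mathcal N(0,\Sigma)$, the function $y\mapsto\mathbb E[f(Y)\mid VY=y]$ is log-concave, because marginals of log-concave functions are log-concave (Prékopa's theorem [18]). The conclusion passes to weak limits.

3) A weak limit of log-concave laws is log-concave, and so has a log-concave density on its affine hull [19]. If that hull has positive dimension, spheres are null sets.

Every log-concave $f$ is bounded by the exponential of an affine function. Convolving $f$ with narrow Gaussian densities therefore gives smooth, positive, log-concave functions, and the corresponding laws converge by dominated convergence. Hence $\mu$ is a weak limit of laws $\mu_j$ with such functions $f$. Since $\mu(\partial K)=0$, we have $\mu_j(\cdot\mid K)\to\mu(\cdot\mid K)$. □

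**Assumption 1.** The conditional law of $\epsilon$ given $\mathcal R_k$ belongs to $\mathcal C(I_N)$.

**Assumption 2.** Given $y_0,\dots,y_k$, the record $\mathcal R_k$ is independent of $x_k$.

**Remark 1.** By Lemma 1, Assumption 1 holds in each of the following situations.

- The record up to time $t$ is independent of $\epsilon$, and each later item is an exact linear observation of $\epsilon$ or contributes a log-concave likelihood factor. Examples are silence in a convex region, membership in a convex quantizer cell, and a linear observation in independent log-concave noise.
- There are several linear Gaussian sensors, all silence regions are convex, and each packet contains the vector that was tested. The whole record then consists of linear equations and convex constraints on one Gaussian vector.

Undetected packet losses produce mixtures of likelihoods and are not covered. Assumption 2 excludes independent measurements of the plant. It is needed only to convert bounds on the unsent data into bounds on $P_k$.

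## IV. The remote MMSE estimator

Under Assumption 2, the local error $x_k-\hat x^L_k$ is independent of $(y_0,\dots,y_k,\mathcal R_k)$. Hence (2) gives

$$\hat x_k=A^\tau\hat x^L_t+G\,\mathbb E[\epsilon\mid\mathcal R_k],\qquad P_k=P^L_k+G\operatorname{Cov}(\epsilon\mid\mathcal R_k)G^\top. \tag{6}$$

Without symmetry, the conditional mean of $\epsilon$ need not vanish. We bound the covariance without computing this mean.

For the next three lemmas, let

$$\Sigma^{-1}=B=\operatorname{diag}(b_1,\dots,b_d)>0,\qquad K=\{x:\|x\|^2\le\delta\},\qquad c=c_\Sigma(\delta).$$

Functions of one variable are regarded as functions on $K$ through

$$u=u(x)=\frac{\delta-\|x\|^2}{2},\qquad\nabla u=-x.$$

For $b>0$, define

$$(T_b\chi)(u)=\int_0^ue^{-by}\chi(u-y)\,dy.$$

Then $(T_b\chi)(0)=0$ and $(T_b\chi)'=\chi-bT_b\chi$.

The first lemma solves the Stein equation. Its positivity argument is the classical count of sign changes for Chebyshev systems [22].

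**Lemma 2.** There is a finite positive measure $\pi$ on $(0,\max_ib_i)$ such that

$$\int\frac{\pi(ds)}{b_i-s}=\frac1{b_i},\qquad i=1,\dots,d, \tag{7}$$

with absolutely convergent integrals, and such that

$$\psi(u)=\int e^{-su}\pi(ds),\qquad\varphi=1-\psi$$

satisfy

$$\sum_{i=1}^d\big(x_i^2\varphi-T_{b_i}\varphi\big)=\|x\|^2-c\qquad\text{on }K. \tag{8}$$

Moreover, $\psi(0)=c/\delta<1$. Consequently, $\psi$ is positive, decreasing and log-convex on $\mathbb R$, while $\varphi$ is positive, increasing and concave on $[0,\infty)$.

**Proof:** Let $a_1<\dots<a_r$ be the distinct values of the $b_i$, and put $a_0=0$. Define

$$E_0=\{0\},\qquad E_l=(a_{l-1},a_l),\qquad p(s)=\prod_{i=1}^d|b_i-s|^{1/2}.$$

Consider the signed measure $\sigma$ with mass $-C_0$ at zero and density $C_le^{s\delta/2}p(s)$ on $E_l$, for $l=1,\dots,r$. The equations

$$\int\frac{\sigma(ds)}{a_l-s}=0,\qquad l=1,\dots,r, \tag{9}$$

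have absolutely convergent integrals, since $p$ vanishes to order at least $1/2$ at each $a_l$. They are $r$ homogeneous linear equations in $C_0,\dots,C_r$, so they have a nonzero solution.

Let $q(s)=\prod_{l=1}^r(a_l-s)$. By partial fractions, (9) says that $\sigma/q$ annihilates all polynomials of degree less than $r$. On $E_l$, the measure $\sigma/q$ has sign $(-1)^{l-1}\operatorname{sgn}C_l$, for $l=0,\dots,r$.

Suppose this sequence of signs, with zeros deleted, has fewer than $r$ changes. For each change, place a root at the right endpoint of the earlier of the two sets involved. With the appropriate overall sign, this gives a polynomial $h$ of degree less than $r$ such that $h\sigma/q$ is a nonnegative measure. This measure is not zero: either $\sigma$ charges an interval, or $\sigma$ is a single atom and $h$ is constant. This contradicts (9).

There are therefore exactly $r$ changes, so all the $C_l$ are nonzero and have the same sign. Normalize $C_0=1$, and let $\pi$ be the restriction of $\sigma$ to $(0,a_r)$. Then $\pi$ is positive, and (9) becomes (7).

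By (7), the terms in $e^{-b_iu}$ cancel in

$$T_{b_i}\varphi=\frac{1-e^{-b_iu}}{b_i}-\int\frac{e^{-su}-e^{-b_iu}}{b_i-s}\,\pi(ds)=\frac1{b_i}-\int\frac{e^{-su}}{b_i-s}\,\pi(ds).$$

Write $\rho=\|x\|^2=\delta-2u$. On each interval $E_l$,

$$\Big(\rho-\sum_i\frac1{b_i-s}\Big)e^{s\rho/2}p(s)=2\frac{d}{ds}\big[e^{s\rho/2}p(s)\big].$$

Since $p(a_l)=0$ for $l\ge1$, the left side of (8) equals

$$\rho-\operatorname{tr}\Sigma-2\sum_{l=1}^rC_l\big[e^{s\rho/2}p(s)\big]_{a_{l-1}}^{a_l}=\rho-\operatorname{tr}\Sigma+2C_1p(0).$$

This proves (8) with some constant in place of $c$.

To identify the constant, let $g(x)=e^{-x^\top Bx/2}$. Then

$$\partial_i\big(x_i\,g\,T_{b_i}\varphi\big)=g\,\big(T_{b_i}\varphi-x_i^2\varphi\big),$$

and $T_{b_i}\varphi$ vanishes on $\partial K$. The left side of (8) therefore integrates to zero against $g$ on $K$, so the constant is $c$.

Evaluating (8) on $\partial K$ gives $\delta\varphi(0)=\delta-c$, that is, $\psi(0)=c/\delta$. The remaining claims follow from the positivity of $\pi$. □

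Identity (8) reduces the problem to bounding one coordinate at a time. We use the Brascamp–Lieb inequality [9] in its form for convex domains [20]. Let $\nu$ be a probability law with density proportional to $e^{-U}$ on an open convex set, where $U$ is $C^2$ and $\nabla^2U(x)\ge H(x)>0$. Then, for every $C^1$ function $F\in L^2(\nu)$,

$$\operatorname{Var}_\nu F\le\int\nabla F^\top H^{-1}\nabla F\,d\nu. \tag{10}$$

The first part of the test function below is a partial derivative of a potential, as in the derivation of Prékopa's theorem from (10) in [9].

**Lemma 3.** Let $X\in\mathcal C(\Sigma)$ be nonconstant and take values in $K$. Fix $i$, and let $\chi$ be smooth and positive on $[0,\delta/2]$. Put

$$\omega=T_{b_i}\varphi,\qquad\xi=T_{b_i}\omega,\qquad\eta=T_{b_i}\chi,\qquad\Delta=\omega^2-\xi\varphi.$$

If

$$2\eta\omega\chi-\eta^2\varphi-\chi^2\xi\ge\chi\Delta\qquad\text{on }(0,\delta/2], \tag{11}$$

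then, with all functions evaluated at $u(X)$,

$$\mathbb E[X_i^2\varphi-\omega]\le\frac{(\mathbb E[X_i\chi])^2}{\mathbb E[\chi]}. \tag{12}$$

The choice $\chi=\varphi$ always satisfies (11).

**Proof:** If $\chi=\varphi$, then $\eta=\omega$ and (11) is an equality. We turn to (12) and write $b=b_i$.

*Step 1: the weight $\xi$.* Split the square $D=[0,u]^2$ into $D_1=\{y_1+y_2\le u\}$ and $D_2=D\setminus D_1$, and let $d\Lambda=e^{-b(y_1+y_2)}dy_1dy_2$. Then

$$\omega(u)^2=\int_D\varphi(u-y_1)\varphi(u-y_2)\,d\Lambda,\qquad\xi(u)=\int_{D_1}\varphi(u-y_1-y_2)\,d\Lambda. \tag{13}$$

Since $\varphi$ is positive and increasing on $[0,\infty)$, we have $\xi'\ge0$. Since it is also concave, it is log-concave, so on $D_1$,

$$\varphi(u-y_1)\varphi(u-y_2)\ge\varphi(u)\varphi(u-y_1-y_2).$$

It follows that

$$\Delta\ge\varphi(0)^2e^{-2bu}u^2/2,\qquad\xi\ge\varphi(0)e^{-bu}u^2/2. \tag{14}$$

Also, $\omega,\eta=O(u)$ and $\xi,\Delta=O(u^2)$ as $u\to0$.

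*Step 2: the weighted law.* All integrands in (12) are continuous on $K$. By Lemma 1, we may assume that the law $\mu$ of $X$ has a density (5) on $K$ with $f$ smooth and positive. Let $\nu$ be the probability law proportional to $\xi\,d\mu$.

The relations $\xi'=\omega-b\xi$, $\omega'=\varphi-b\omega$ and $\eta'=\chi-b\eta$ give

$$\Big(\frac{\xi'}\xi\Big)'=\Big(\frac\omega\xi\Big)'=-\frac\Delta{\xi^2},\qquad\Big(\frac\eta\xi\Big)'=-\frac\Gamma{\xi^2},\qquad\text{where }\Gamma=\eta\omega-\chi\xi.$$

In the interior of $K$, the Hessian of the potential of $\nu$ is therefore at least

$$H=B+\frac{\xi'}\xi I+\frac\Delta{\xi^2}xx^\top>0.$$

If $e_i$ is the $i$th coordinate vector, then

$$He_i=\frac\omega\xi e_i+\frac\Delta{\xi^2}x_ix,\qquad x^\top H^{-1}x\le\frac{\xi^2}\Delta. \tag{15}$$

For the inequality, take $v=H^{-1}x$ and use $x^\top v=v^\top Hv\ge(\Delta/\xi^2)(x^\top v)^2$.

*Step 3: the test function.* Set

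$$F=\frac{x_i\omega+\theta\eta}\xi,\qquad\theta=-\frac{\mathbb E[X_i\omega]}{\mathbb E[\eta]}.$$

Then $F$ has mean zero under $\nu$, and

$$\nabla F=He_i+\theta\frac\Gamma{\xi^2}x.$$

By (15),

$$\xi\,\nabla F^\top H^{-1}\nabla F\le\omega+x_i^2\frac\Delta\xi+2\theta x_i\frac\Gamma\xi+\theta^2\frac{\Gamma^2}{\xi\Delta},$$

whereas

$$\xi F^2=x_i^2\frac{\omega^2}\xi+2\theta x_i\frac{\omega\eta}\xi+\theta^2\frac{\eta^2}\xi.$$

All terms on the right sides are bounded, by (14) and $\Gamma=O(u^2)$. So (10) applies, and subtracting the two expressions gives

$$\mathbb E\big[X_i^2\varphi-\omega+2\theta X_i\chi+\theta^2\zeta\big]\le0,$$

where

$$\zeta=\frac{\eta^2\Delta-\Gamma^2}{\xi\Delta}=\frac{2\eta\omega\chi-\eta^2\varphi-\chi^2\xi}\Delta.$$

Condition (11) says that $\zeta\ge\chi$. Hence

$$\mathbb E[X_i^2\varphi-\omega]\le-2\theta\,\mathbb E[X_i\chi]-\theta^2\mathbb E[\chi]\le\frac{(\mathbb E[X_i\chi])^2}{\mathbb E[\chi]}.\qquad\square$$

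The right side of (12) is the square of the ordinary mean when $\chi\equiv1$. The next lemma permits this choice for normalized triggers. Its proof uses the values of $\varphi$ at negative arguments, which correspond to points outside the ball.

**Lemma 4.** If $\Sigma=I_d$, then $\chi\equiv1$ satisfies (11).

**Proof:** Here $b=1$ and $\eta-\omega=T_1\psi$. The left side of (11) minus its right side equals

$$\psi\,(\eta^2-\xi)-(T_1\psi)^2. \tag{16}$$

We use the notation of (13). Log-convexity of $\psi$ on $\mathbb R$ gives

$$(T_1\psi)(u)^2=\int_D\psi(u-y_1)\psi(u-y_2)\,d\Lambda\le\psi(u)\int_D\psi(u-y_1-y_2)\,d\Lambda.$$

Since $\eta^2=\Lambda(D)$, expression (16) is at least

$$\psi(u)\int_{D_2}\varphi(u-y_1-y_2)\,d\Lambda=\psi(u)e^{-u}\int_0^u(u-v)e^{-v}\varphi(-v)\,dv. \tag{17}$$

The measure $\pi$ is supported on $(0,1)$, so Tonelli's theorem and (7) give

$$\int_0^\infty e^{-v}\varphi(-v)\,dv=1-\int\frac{\pi(ds)}{1-s}=0.$$

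The function $v\mapsto\varphi(-v)$ is decreasing, so this integrand is first positive and then negative. Every partial integral $\int_0^ae^{-v}\varphi(-v)\,dv$ is therefore nonnegative. Integrating over $a\in[0,u]$ shows that (17) is nonnegative. □

**Theorem 1.** Let $X\in\mathcal C(I_d)$ take values in a closed ball of radius $\sqrt\delta$ with any center. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\operatorname{Cov}X$. Then

$$\lambda_1+\dots+\lambda_j\le j\beta_j(\delta),\qquad j=1,\dots,d. \tag{18}$$

In particular, $\operatorname{tr}\operatorname{Cov}X\le d\beta_d(\delta)$. For each $j$, equality is attained by a standard Gaussian vector on a $j$-dimensional subspace, conditioned on the centered ball.

**Proof:** We may assume that $X$ is nonconstant and, by translation, that the ball is $K$. Apply Lemmas 3 and 4 with $\chi\equiv1$, sum over $i$, and use (8). This gives

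$$\mathbb E\|X\|^2-d\beta_d(\delta)\le\|\mathbb EX\|^2,$$

which is (18) for $j=d$.

For general $j$, let the rows of $V\in\mathbb R^{j\times d}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$. Then $VX\in\mathcal C(I_j)$, and $VX$ lies in a ball of radius $\sqrt\delta$. The case just proved, applied in dimension $j$, gives (18).

The stated extremal laws belong to $\mathcal C(I_d)$ by Lemma 1. Each has $j$ eigenvalues equal to $\beta_j(\delta)$ and the rest equal to zero. □

Theorem 1 gives a form of the principle of [1] that holds for each realization. No log-concave information, however surprising, and no displacement of the ball leaves more total variance than the centered ball alone. For the estimator, this has the following consequence.

**Theorem 2.** Suppose Assumption 1 holds and the normalized trigger (3) is silent at time $k$.

1) The eigenvalues of $\operatorname{Cov}(J\epsilon\mid\mathcal R_k)$ satisfy (18).

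2) Suppose also that Assumption 2 holds and $GJ^\top J=G$. For $W\ge0$, let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero eigenvalues of $W^{1/2}SW^{1/2}$, and put $\sigma_{r+1}=0$. Then

$$\operatorname{tr}(WP_k)\le\operatorname{tr}(WP^L_k)+\sum_{j=1}^r(\sigma_j-\sigma_{j+1})\,j\beta_j(\delta). \tag{19}$$

In particular, with $r=\operatorname{rank}S$,

$$P_k\le P^L_k+\beta_1(\delta)S,\qquad\operatorname{tr}\big(S^\dagger(P_k-P^L_k)\big)\le r\beta_r(\delta). \tag{20}$$

**Proof:** Given the record, $J\epsilon\in\mathcal C(I_d)$ by Lemma 1. Part 1 is then Theorem 1.

For part 2, let $\Omega=\operatorname{Cov}(J\epsilon\mid\mathcal R_k)$ and $M=JG^\top WGJ^\top$. By (6),

$$\operatorname{tr}\big(W(P_k-P^L_k)\big)=\operatorname{tr}(M\Omega).$$

The nonzero eigenvalues of $M$ are the $\sigma_j$. Thus $M=\sum_j(\sigma_j-\sigma_{j+1})\Pi_j$, where $\Pi_j$ is an orthogonal projector of rank $j$. Part 1 gives $\operatorname{tr}(\Pi_j\Omega)\le j\beta_j(\delta)$, which proves (19). Taking all $W$ of rank one, and then $W=S^\dagger$, gives (20). □

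The condition $GJ^\top J=G$ holds for both the cumulative and the Mahalanobis tests. For the scheme of [1], the conditional mean of $\epsilon$ is zero, so part 1 recovers the inequality of Theorem 2 there.

**Remark 2.** Theorem 1 also applies when the sensor sends raw measurements and tests each one against a convex region. Let $Y_k$ be the innovation covariance of the Kalman filter that uses only the received values. Conditioning on those values leaves a Gaussian law, and the silences restrict it to a convex set. The conditional law of $y_k$ therefore lies in $\mathcal C(Y_k)$.

Suppose the current silence region is $\|Y_k^{-1/2}(y_k-z)\|^2\le\delta$. Then, during silence,

$$\operatorname{tr}\big(Y_k^{-1}\operatorname{Cov}(y_k\mid\mathcal R_k)\big)\le m\beta_m(\delta).$$

The right side is the value obtained by treating the predictive law as $\mathcal N(z,Y_k)$. This does not justify the recursion of [5], which also reduces the covariance at earlier silent steps.

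## V. General covariances and placement of the trigger

For the error trigger (4), the prior covariance is generally not a multiple of the identity, and Lemma 4 is unavailable. Lemma 3 still applies with $\chi=\varphi$. Diagonalize $\Sigma$ by a rotation, sum (12) over $i$, and use (8). For every nonconstant $X\in\mathcal C(\Sigma)$ with values in $K$, this gives

$$\mathbb E\|X\|^2\le c_\Sigma(\delta)+\frac{\|\mathbb E[X\varphi]\|^2}{\mathbb E[\varphi]}. \tag{21}$$

The function $\varphi$ depends only on $\delta$ and the eigenvalues of $\Sigma$.

### A. An arbitrary center

**Theorem 3.** Let $X\in\mathcal C(\Sigma)$ take values in a closed ball of radius $\sqrt\delta$ with any center, and let $\lambda=\lambda_{\max}(\Sigma)$. Then

$$\frac{\operatorname{tr}\operatorname{Cov}X}{c_\Sigma(\delta)}\le1+\frac{\|\operatorname{Cov}X\|}\delta\le1+\frac\lambda\delta\,\beta_1\Big(\frac\delta\lambda\Big)\le\min\Big\{\frac43,\,1+\frac\lambda\delta\Big\}. \tag{22}$$

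**Proof:** Assume that $X$ is nonconstant and that the ball is $K$. Put

$$\bar x=\mathbb EX,\qquad a=\mathbb E[\varphi]\in(0,1),\qquad h=\mathbb E[(X-\bar x)\varphi].$$

Then $\mathbb E[X\varphi]=a\bar x+h$, and (21) gives

$$\operatorname{tr}\operatorname{Cov}X-c\le-(1-a)\|\bar x\|^2+2\bar x^\top h+\frac{\|h\|^2}a\le\frac{\|h\|^2}{a(1-a)}.$$

The Cauchy–Schwarz inequality in the direction of $h$ gives $\|h\|^2\le\|\operatorname{Cov}X\|\operatorname{Var}\psi$. Since $0\le\psi\le c/\delta<1$ on $K$ and $\mathbb E[\psi]=1-a$,

$$\operatorname{Var}\psi\le(1-a)\Big(\frac c\delta-(1-a)\Big)\le a(1-a)\frac c\delta.$$

This proves the first inequality in (22).

The second follows from Theorem 1 with $j=1$, applied to $X/\sqrt\lambda\in\mathcal C(I_d)$. The third follows from $\beta_1(s)\le\min\{1,s/3\}$. Indeed, truncation lowers the second moment of a standard Gaussian, and a symmetric density on $[-\sqrt s,\sqrt s]$ that decreases in $|x|$ has variance at most that of the uniform law. □

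The ratio in (22) equals one for the centered truncated Gaussian. Since $c_\Sigma(\delta)<\delta$, the theorem locates the largest possible total variance to within an additive error $\lambda$, in every dimension.

### B. Choosing the center

Let $X$ now have the predictive law, before the current test. Define

$$\Theta(u)=\int_0^{\max\{u,0\}}\varphi(v)\,dv,\qquad\Phi(z)=\mathbb E\,\Theta\Big(\frac{\delta-\|X-z\|^2}2\Big).$$

**Theorem 4.** Let $X\in\mathcal C(\Sigma)$. Then $\Phi$ is log-concave and attains its maximum. For every maximizer $z^*$, the event $\|X-z^*\|^2\le\delta$ has positive probability, and

$$\mathbb E\big[\|X-z^*\|^2\,\big|\,\|X-z^*\|^2\le\delta\big]\le c_\Sigma(\delta). \tag{23}$$

Equality holds when $X$ is Gaussian with covariance $\Sigma$ and $z^*$ is its mean.

**Proof:** The claim is immediate if $X$ is constant, so assume that it is not. By Prékopa's theorem, $\Theta$ is log-concave. It is also nondecreasing, so $\Theta((\delta-\|x-z\|^2)/2)$ is jointly log-concave in $(x,z)$. A second application of Prékopa's theorem shows that $\Phi$ is log-concave.

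The function $\Phi$ is continuous, is positive somewhere, and tends to zero at infinity. It therefore attains a positive maximum, and the ball around any maximizer has positive probability.

The integrand is Lipschitz in $z$, uniformly in $x$. It is differentiable except when $\|x-z\|^2=\delta$, which is a null event by Lemma 1. Hence

$$0=\nabla\Phi(z^*)=\mathbb E\big[(X-z^*)\,\varphi(u(X-z^*));\ \|X-z^*\|^2\le\delta\big].$$

Apply (21) to $X-z^*$ conditioned on $K$. Its last term vanishes, which gives (23).

In the Gaussian case, $\Phi$ is log-concave and symmetric about the mean. The mean is thus a maximizer, and equality follows from the definition of $c_\Sigma$. □

**Corollary 1.** Suppose Assumptions 1 and 2 hold and the error trigger (4) is silent at time $k$. Then

$$\operatorname{tr}P_k\le\operatorname{tr}P^L_k+c_S(\delta)\min\Big\{\frac43,\,1+\frac{\lambda_{\max}(S)}\delta\Big\}.$$

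Suppose, in addition, that silence is exactly the event (4), that this decision is the last item added to the record, and that Assumption 1 holds just before it. If the center is chosen as in Theorem 4 from the predictive law of $\hat x^L_k$, then

$$\operatorname{tr}P_k\le\operatorname{tr}P^L_k+c_S(\delta).$$

**Proof:** By (2), $\hat x^L_k$ lies in the affine space $A^\tau\hat x^L_t+\operatorname{range}S$. In orthonormal coordinates on that space, its conditional law belongs to $\mathcal C(\Sigma)$, where $\Sigma$ is the restriction of $S$ to its range. The section of the silence ball by this space lies in a ball of radius $\sqrt\delta$, and $c_\Sigma=c_S$. Apply (6) together with Theorem 3 or Theorem 4, choosing the center within this space in the second case. □

The second bound requires the sensor to know the chosen center, either by reproducing the record or through feedback.

## VI. Illustrative examples

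*A normalized trigger.* Take scalar innovations, $\tau=2$, no test at the first step, and the silence region $\epsilon_1^2+\epsilon_2^2\le4$. Theorem 1 bounds the trace of the conditional covariance by

$$2\beta_2(4)=2-\frac4{e^2-1}\approx1.374,$$

and its largest eigenvalue by $\beta_1(4)\approx0.774$. The Brascamp–Lieb inequality alone gives 2 and 1. Table I lists four records, with values obtained by direct integration.

**Table I. Conditional moments during silence**

| Further information | Var $\epsilon_1$ | Var $\epsilon_2$ | Trace | $\mathbb E[\epsilon_1^2+\epsilon_2^2]$ |
|---|---|---|---|---|
| None | 0.687 | 0.687 | 1.374 | 1.374 |
| $\epsilon_1\ge0$ | 0.223 | 0.687 | 0.909 | 1.374 |
| $\epsilon_1=0$ | 0 | 0.774 | 0.774 | 0.774 |
| $\epsilon_1=\sqrt3$ | 0 | 0.291 | 0.291 | 3.291 |

The first and third rows attain the two bounds. The third also shows that further information can increase the variance in one direction, so (18) cannot be strengthened to $\operatorname{Cov}X\le\beta_d(\delta)I$. The last row shows that the second moment, which is the quantity bounded in the proof in [1], can greatly exceed $d\beta_d(\delta)$ once symmetry is lost.

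*Convex level sets are not enough.* Let $d=1$ and $\delta=1$. Take a likelihood proportional to one on $[-1,1-\gamma)$ and to a large constant on $[1-\gamma,1]$, with the constant chosen so that the second interval has posterior probability $1/3$. Every superlevel set of this likelihood is convex. As $\gamma\to0$, the posterior variance tends to

$$\frac23\beta_1(1)+\frac29>\beta_1(1).$$

Thus log-concavity cannot be weakened to quasi-concavity in Theorem 1.

*Send-on-delta.* Let $A=\operatorname{diag}(1,1,0,0)$, $Z_i=I_4/2$, $\tau=4$ and $\delta=8$. Then $S=\operatorname{diag}(2,2,1/2,1/2)$. The send-on-delta regions are displaced from the prediction by the last two coordinates of $\hat x^L_t$.

For $Y\sim\mathcal N(0,S)$,

$$\Pr(\|Y\|^2>s)=\frac{4e^{-s/4}-e^{-s}}3,$$

which gives $c_S(8)\approx3.460$. The middle bound in (22) yields

$$\operatorname{tr}(P_k-P^L_k)\le c_S(8)\big(1+\beta_1(4)/4\big)<4.13.$$

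This holds for every displacement and all earlier thresholds. The bound that ignores silence is $\operatorname{tr}S=5$.

## VII. Summary and conclusions

For a normalized trigger and log-concave information, the centered truncated Gaussian has the largest possible total variance. Its lower-dimensional versions maximize the sums of leading eigenvalues. The inequality of Bian, Chen and Li therefore survives off-center tests, quantized data and side information, and it holds for each realization of the record.

For a general prior covariance, we obtained the same total variance bound when the trigger is suitably centered. For an arbitrary center, we obtained it only up to the factor in (22). We do not know whether that factor can be replaced by one.

## References

[1] X. Bian, H. Chen, and X. R. Li, "Exploration into optimal state estimation with event-triggered communication," arXiv:2309.08070, 2023.

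[2] J. P. Hespanha, P. Naghshtabrizi, and Y. Xu, "A survey of recent results in networked control systems," *Proc. IEEE*, vol. 95, 2007.

[3] M. Miskowicz, "Send-on-delta concept: An event-based data reporting strategy," *Sensors*, vol. 6, 2006.

[4] J. Sijs and M. Lazar, "Event based state estimation with time synchronous updates," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[5] J. Wu, Q.-S. Jia, K. H. Johansson, and L. Shi, "Event-based sensor data scheduling: Trade-off between communication rate and estimation quality," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] L. He, J. Chen, and Y. Qi, "Event-based state estimation: Optimal algorithm with generalized closed skew normal distribution," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

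[8] G. M. Tallis, "Elliptical and radial truncation in normal populations," *Ann. Math. Statist.*, vol. 34, 1963.

[9] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[10] M. Kanter and H. Proppe, "Reduction of variance for Gaussian densities via restriction to convex sets," *J. Multivariate Anal.*, vol. 7, 1977.

[11] S. Vempala, "Learning convex concepts from Gaussian distributions with PCA," in *Proc. IEEE FOCS*, 2010.

[12] F. Palombi and S. Toti, "A note on the variance of the square components of a normal multivariate within a Euclidean ball," arXiv:1211.1614, 2012.

[13] G. Hargé, "A particular case of correlation inequality for the Gaussian measure," *Ann. Probab.*, vol. 27, 1999.

[14] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," arXiv:1408.1028, 2014.

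[15] S. Nakamura and H. Tsuji, "The Gaussian correlation inequality for centered convex sets and the case of equality," arXiv:2504.04337, 2025.

[16] E. Milman, S. Nakamura, and H. Tsuji, "The Gaussian conjugate Rogers–Shephard inequality," arXiv:2602.07981, 2026.

[17] R. Assouline, A. Chor, and S. Sadovsky, "A refinement of the Šidák–Khatri inequality and a strong Gaussian correlation conjecture," arXiv:2407.15684, 2024.

[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[19] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[20] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, vol. 10, 2000.

[21] C. Stein, *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

[22] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.
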